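\documentclass[11pt]{article}
\usepackage{latexsym,times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\pend}{\hspace*{\fill} $\Box$}
\newenvironment{pf}{\par\noindent(Proof)\ }{\pend\par\medskip}
\newcommand{\ex}[2]{\langle #1,#2\rangle}
\newcommand{\A}{{\bf A}}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\Mn}{M${}^\natural$}
\newcommand{\conv}{\mathbin{\Box}}

\begin{document}

\title{Convolution and Duality for\\ Ordinally Weak-Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fujishige, Kojima, and Yokote proposed the lexicographic composition as an
ordinal substitute for convolution and asked when it preserves ordinal
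weak-concavity. We show that one exchange condition, which we call total
ordinal weak-concavity, governs this question and also yields an ordinal
duality theorem. The condition is preserved by convolution with every
\Mn-convex set. A function satisfies it if and only if, under all quotas and
with null goods allowed, it can serve as the second factor of a lexicographic
composition with every ordinally weak-concave function without destroying
ordinal weak-concavity. The maximum of such a function over an \Mn-convex set
obeys a min-max formula in which rankings of the goods replace prices. Among
functions without ties, this formula holds for no others.
\end{abstract}

\section{Introduction}\label{sec:1}

S.~Fujishige, F.~Kojima, and K.~Yokote~\cite{FKY} introduced ordinally
weak-concave functions, together with an operation for aggregating them.
Their work belongs to a line of research that seeks the part of discrete
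convex analysis which depends only on preferences and not on the numbers
representing them. That research has produced optimality criteria and
algorithms~\cite{FKY,HKYY,MS2003,MS2024} and results on substitutable
choice~\cite{FS,HKYY,YHKY}. Two central results of the cardinal theory, the
convolution theorem and the Fenchel-type duality theorem~\cite{Murota2003},
are statements about sums of function values. To our knowledge, neither has
had a general ordinal counterpart. The purpose of this paper is to provide
such counterparts and to determine the functions for which they hold.

Let $E$ be a finite set of goods. As in \cite{FKY}, the symbol $\emptyset$
also stands for ``no good,'' so that $X\pm\emptyset=X$.

\begin{definition}[{\bf Ordinal Weak-Concavity} \cite{FKY}]\label{def:w}
We call $u:2^E\to\mathbb{R}$ {\rm ordinally w-concave} if any two distinct
sets $X,Y$ admit distinct $i\in(X\setminus Y)\cup\{\emptyset\}$ and
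$j\in(Y\setminus X)\cup\{\emptyset\}$ such that passing from $(X,Y)$ to
$(X-i+j,\,Y+i-j)$ increases at least one of the two values of $u$ or leaves
both unchanged.
\end{definition}

The {\it lexicographic composition} of $u_1,u_2:2^E\to\mathbb{R}$ is
\[
(u_1\diamond u_2)(X)={\rm lexmax}\{(u_1(Z),u_2(X\setminus Z))\mid Z\subseteq X\}.
\]
Thus a first agent chooses from $X$, and her ties are resolved in favor of a
second agent, who receives the rest. Since only the order of the values
matters, we treat $u_1\diamond u_2$ as real-valued.
It is shown in \cite[Theorem~4.5]{FKY} that the composition of two ordinally
w-concave functions is ordinally w-concave if $u_1$ has a unique maximizer on
every $2^X$. It is also shown there that this can fail when $u_1$ has ties,
and the problem of finding other conditions is left open.

We need some notation to state our condition. Put $V=E\cup\{\emptyset\}$ and
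$\A=\{x\in\mathbb{Z}^V\mid x(V)=0\}$, where $x(S)=\sum_{i\in S}x(i)$.
Dropping the coordinate $\emptyset$ identifies $\A$ with $\mathbb{Z}^E$, and
we identify subsets of $E$ with their characteristic vectors. A {\it function
on} $\A$ is a map $f:\A\to\mathbb{R}\cup\{-\infty\}$ whose effective domain
$\dom f$ is finite and nonempty. A set function is given the value $-\infty$
outside $2^E$.

Write $\ex{i}{j}=\chi_j-\chi_i$, where $\chi_i$ is the unit vector of $i\in V$.
For $i\ne j$ this is the {\it exchange} with {\it tail} $i$ and {\it head} $j$.
It carries a set $X$ to $X-i+j$. The {\it distance} between $x,y\in\A$ is
$\|y-x\|=\frac12\sum_{i\in V}|y(i)-x(i)|$. A {\it pairing} of $(x,y)$ is a
sequence of exchanges $d_k=\ex{i_k}{j_k}$ $(k=1,\dots,r)$ with sum $y-x$ in
which no tail equals a head. Necessarily $r=\|y-x\|$. We write
$d(I)=\sum_{k\in I}d_k$.

Suppose that $r\ge2$ and put $c=d_1+d_2$. The exchanges $\ex{i_a}{j_b}$ with
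$a,b\in\{1,2\}$ are the {\it halves} of $c$. If $d$ is a half, then so is
$c-d$. The points
\[
x+d+d(I)\qquad(I\subseteq\{3,\dots,r\})
\]
are the {\it crossovers of type} $d$ of the pairing.

\begin{definition}[{\bf Total Ordinal Weak-Concavity}]\label{def:t}
A function $f$ on $\A$ is {\rm totally ordinally w-concave}, or {\rm totally
w-concave} for short, if for all $x,y\in\dom f$ with $f(x)\le f(y)$ and
$\|y-x\|\ge2$, and for every pairing of $(x,y)$,
\begin{itemize}
\item[{\rm (i)}] $f(z)>f(x)$ for some crossover $z$,\, or
\item[{\rm (ii)}] $f(x)=f(y)=f(z)=f(z')$ for some crossovers $z$ and $z'$
of complementary types $d$ and $c-d$.
\end{itemize}
\end{definition}

In words, the goods on which two bundles differ are paired off. An ordinal
exchange is required within the first two pairs, and each remaining pair may
be settled either way. At distance two this is the condition (SSQM${}_w$) of
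Murota and Shioura~\cite{MS2003}, written for maximization.

Our main results are the following.
\begin{enumerate}
\item If $f$ is totally w-concave, then so is
$w\mapsto\max\{f(w-b)\mid b\in B\}$ for every finite \Mn-convex set $B$
(Theorem~\ref{th:conv}).
\item If $u_2$ is totally w-concave, then $u_1\diamond u_2$ is ordinally
w-concave for {\it every} ordinally w-concave $u_1$. The condition on $u_2$ is
also necessary if the second agent may be given quotas and null goods
(Theorems~\ref{th:lex} and \ref{th:char}).
\item To maximize a totally w-concave function over an \Mn-convex set, a single
chain among the exponentially many defining inequalities suffices. For
functions without ties this property is equivalent to total w-concavity
(Theorems~\ref{th:minmax} and \ref{th:converse}).
\end{enumerate}

Section~\ref{sec:2} collects basic properties and examples.
Section~\ref{sec:3} treats convolution and lexicographic composition, and
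Section~\ref{sec:4} treats duality. Computation is discussed in
Section~\ref{sec:5}, and we close with some remarks in Section~\ref{sec:6}.

\section{Totally Ordinally Weak-Concave Functions}\label{sec:2}

For $x,y\in\A$ let $[x,y]$ be the set of points of $\A$ lying between $x$ and
$y$ in every coordinate of $V$. For $z\in[x,y]$ we have
$\|z-x\|+\|y-z\|=\|y-x\|$. Every crossover of a pairing of $(x,y)$ belongs to
$[x,y]\setminus\{x,y\}$.

\subsection{Known facts}\label{sec:facts}

A finite nonempty set $B\subseteq\A$ is {\it M-convex} if for all $x,y\in B$
and $i$ with $x(i)>y(i)$ there is $j$ with $x(j)<y(j)$ and $x+\ex{i}{j}\in B$.
Under our identification these are the finite \Mn-convex subsets of
$\mathbb{Z}^E$. They include the families of bases and of independent sets of
matroids. An exchange $d$ is {\it feasible} at $x\in B$ if $x+d\in B$.
We use the following facts about M-convex sets
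(see \cite[Chapter~4]{Murota2003} and \cite{Fuji2005}).
\begin{itemize}
\item[(B1)] Translates, negatives, and Minkowski sums of M-convex sets are
M-convex. So is $\{0,d\}$ for every exchange $d$.
\item[(B2)] Put $\varphi_B(S)=\max\{x(S)\mid x\in B\}$. For every chain of
subsets of $V$, some $b\in B$ satisfies $b(S)=\varphi_B(S)$ for all $S$ in the
chain.
\item[(B3)] If $x,y\in B$, then $(x,y)$ has a pairing by exchanges feasible at
$x$. If $\ex{i}{j}$ and $\ex{j}{k}$ are feasible at $x$ and $i\ne k$, then so is
$\ex{i}{k}$.
\item[(B4)] (No-shortcut lemma) Let $i_1,\dots,i_r,j_1,\dots,j_r$ be distinct.
If every $\ex{i_k}{j_k}$ is feasible at $x$ and no $\ex{i_k}{j_l}$ with $k<l$ is,
then $x+\sum_k\ex{i_k}{j_k}\in B$.
\end{itemize}

By a {\it cone} we mean the set of all nonnegative integer combinations of a
given set of exchanges. Let $T_B(x)$ be the cone generated by the exchanges
feasible at $x$. By (B3) we have $B\subseteq x+T_B(x)$. If $t\in T_B(x)$ is
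written as a sum of as few feasible exchanges as possible, then by (B3) these
form a pairing of $(0,t)$. In particular, every exchange in $T_B(x)$ is
feasible.

We also use the characterization \cite[Theorem~2.11]{FKY}: a function
$u:2^E\to\mathbb{R}$ is ordinally w-concave if and only if every interval
$Q=\{X\mid P\subseteq X\subseteq R\}$ has the following two properties.
\begin{itemize}
\item[{\bf (M)}] The maximizers on $Q$ form an M-convex set.
\item[{\bf (N)}] Every other point of $Q$ in the effective domain can be
improved within $Q$ by a single exchange.
\end{itemize}

\subsection{Fundamental properties}

Throughout this subsection $f$ is totally w-concave. The pairing
$-d_1,\dots,-d_r$ of $(y,x)$ has the same crossovers as the pairing
$d_1,\dots,d_r$ of $(x,y)$. Hence Definition~\ref{def:t} gives the following.

\begin{lemma}\label{lem:q}
Every pairing of two points $x,y\in\dom f$ at distance at least two has a
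crossover $z$ with $f(z)\ge\min\{f(x),f(y)\}$, where the inequality is strict
if $f(x)\ne f(y)$.
\end{lemma}

\begin{lemma}\label{lem:MN}
Suppose that $Q\subseteq\A$ meets $\dom f$ and contains $[x,y]$ for all
$x,y\in Q$. Then {\bf (M)} and {\bf (N)} hold for $f$ on $Q$. In particular,
every totally w-concave $u:2^E\to\mathbb{R}$ is ordinally w-concave.
\end{lemma}
\begin{pf}
If $x\in Q\cap\dom f$ is not a maximizer, take $y\in Q$ with $f(y)>f(x)$ nearest
to $x$. Lemma~\ref{lem:q} forces $\|y-x\|=1$, which proves {\bf (N)}.

Let $x,y$ be maximizers with $x(i)>y(i)$. Among the maximizers $y'\in[x,y]$ with
$y'(i)<x(i)$ take one nearest to $x$. If $\|y'-x\|\ge2$, take a pairing of
$(x,y')$ in which $d_1$ has tail $i$. Condition (i) is impossible, so (ii)
gives maximizers of complementary types. One of these two types has tail $i$,
contrary to the choice of $y'$. Hence $y'=x+\ex{i}{j}$ with $x(j)<y(j)$, which
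proves {\bf (M)}.
\end{pf}

The next lemma extends the exchange from two pairs to any number of pairs.

\begin{lemma}\label{lem:last}
Let $x,y\in\dom f$ with $f(x)\le f(y)$, and let $d_k=\ex{i_k}{j_k}$
$(k=1,\dots,r)$ be a pairing of $(x,y)$. Let $2\le s\le r$ and
$C=d_1+\cdots+d_s$. Then there are $k,l\le s$ and $I\subseteq\{s+1,\dots,r\}$
such that $v=x+C-\ex{i_k}{j_l}+d(I)$ satisfies $f(v)\ge f(x)$, with strict
inequality if $f(y)>f(x)$.
\end{lemma}
\begin{pf}
Consider pairs $(a,I)$ with $a\in[0,C]\setminus\{C\}$ and
$I\subseteq\{s+1,\dots,r\}$. Call such a pair {\it admissible} if it is
$(0,\emptyset)$ or if $v=x+a+d(I)$ satisfies the required inequality. Choose an
admissible pair minimizing $\|C-a\|$.

Suppose that $\|C-a\|\ge2$. A pairing of $(a,C)$, followed by the $d_k$ with
$k>s$ and $k\notin I$, is a pairing of $(v,y)$. Lemma~\ref{lem:q} gives a
crossover $v'=x+a'+d(I')$ with $a'\in[a,C]\setminus\{a,C\}$ and
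$f(v')\ge\min\{f(v),f(y)\}\ge f(x)$. If $f(y)>f(x)$, then either $f(v)>f(x)$, or
$v=x$ and the inequality of Lemma~\ref{lem:q} is strict. In both cases
$f(v')>f(x)$. Thus $(a',I')$ is admissible, a contradiction.

Hence $C-a$ is an exchange $\ex{i_k}{j_l}$ with $k,l\le s$. Since $s\ge2$, we have
$a\ne0$, so $v$ satisfies the required inequality.
\end{pf}

\subsection{Examples}

\begin{proposition}\label{prop:level}
Suppose that for each finite value $\alpha$ of $f$ there is an \Mn-concave
function $\omega_\alpha$ with $\dom\omega_\alpha=\dom f$ such that
$\omega_\alpha(x)$ and $f(x)-\alpha$ have the same sign $(+$, $0$, or $-)$ for all
$x\in\dom f$. Then $f$ is totally w-concave.
\end{proposition}
\begin{pf}
Take $x,y$ and a pairing as in Definition~\ref{def:t}, and put
$\omega=\omega_{f(x)}$. The function
$\omega'(w)=\max\{\omega(w+d(I))\mid I\subseteq\{3,\dots,r\}\}$ is M-concave on
$\A$ by the cardinal convolution theorem \cite[Theorem~6.13]{Murota2003}. Hence
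some half $d$ of $c$ satisfies
\[
\omega'(x+d)+\omega'(x+c-d)\ge\omega'(x)+\omega'(x+c)\ge\omega(x)+\omega(y)=\omega(y)\ge0.
\]
If a term on the left is positive, (i) holds. Otherwise both terms and
$\omega(y)$ vanish, and (ii) holds.
\end{pf}

This covers strictly increasing transforms of \Mn-concave functions, and ratios
of an \Mn-concave function to a positive affine function. Allowing a different
valuation at each utility level is the idea behind the net substitutes
condition of \cite{BJKT}.

\begin{proposition}\label{prop:resp}
Let $p:V\to\mathbb{R}$ take no value more than three times, and the value
$p(\emptyset)$ only once. Suppose that $u:2^E\to\mathbb{R}$ is increased by every
exchange $\ex{i}{j}$ with $p(j)>p(i)$ that leads from a set to a set. Then $u$
is totally w-concave.
\end{proposition}
\begin{pf}
Take a pairing of $(X,Y)$, where $u(X)\le u(Y)$. Tails differ from heads, and
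only $\emptyset$ can occur twice. Hence $p$ is not constant on
$i_1,i_2,j_1,j_2$, and some half $d=\ex{i}{j}$ has $p(i)\ne p(j)$. If $p(j)>p(i)$,
then $u(X+d)>u(X)$. Otherwise $u(Y-d)>u(Y)\ge u(X)$. Both $X+d$ and $Y-d$ are
crossovers.
\end{pf}

For injective $p$ these are the responsive preferences of matching theory.
A third class of examples appears in Section~\ref{sec:two}.

\begin{remark}\label{rem:incomp}{\rm
Total w-concavity and the ordinal concavity of \cite{FKY,HKYY} are
incomparable. The function on three goods in \cite[Appendix~A.1]{FKY} is not
ordinally concave, while (i) holds for each of its ten pairs at distance at
least two. Conversely, every strictly increasing set function is ordinally
concave. On four goods, the function $|X|$ with $\frac12$ added at two disjoint
pairs is strictly increasing but not totally w-concave.
\pend}
\end{remark}

\section{Convolution and Lexicographic Composition}\label{sec:3}

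\subsection{An optimality criterion}

A point of $x+T_B(x)$ need not lie in $B$. The following theorem turns such a
point into a feasible one without falling below the level of $x$. In the
cardinal theory this is done by adding up weights along cycles
(see \cite{Murota1996}). Here Lemma~\ref{lem:last} takes the place of that
calculation.

\begin{theorem}\label{th:key}
Let $f$ be totally w-concave, $B$ be M-convex, and $x\in B\cap\dom f$. If
$y\in x+T_B(x)$ satisfies $y\ne x$ and $f(y)\ge f(x)$, then some
$z\in B\cap[x,y]$ satisfies $z\ne x$ and $f(z)\ge f(x)$, with strict inequality if
$f(y)>f(x)$.
\end{theorem}
\begin{pf}
Among the points $z\ne x$ of $[x,y]\cap(x+T_B(x))$ that satisfy the required
inequality, choose one nearest to $x$. We show that $z\in B$. Take a pairing
$d_k=\ex{i_k}{j_k}$ $(k=1,\dots,r)$ of $(x,z)$ by exchanges feasible at $x$.
Let $G$ be the digraph on $\{1,\dots,r\}$ with an arc $k\to l$ whenever $k\ne l$
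and $\ex{i_k}{j_l}$ is feasible at $x$.

Suppose that $G$ has a cycle, say $1\to2\to\cdots\to s\to1$ with $s\ge2$.
Lemma~\ref{lem:last}, applied to $(x,z)$, gives a point
$v=x+C-\ex{i_k}{j_l}+d(I)$ satisfying the required inequality. Let
$J=\{l,l+1,\dots,k-1\}$, with indices read modulo $s$ and $J$ empty if $k=l$.
Then
\[
C-\ex{i_k}{j_l}=\sum_{m\in J}\ex{i_m}{j_{m+1}}
+\sum_{m\in\{1,\dots,s\}\setminus(J\cup\{k\})}d_m ,
\]
and all exchanges on the right are feasible at $x$. Thus $v\in x+T_B(x)$. Since
$v\in[x,z]\setminus\{x,z\}$, this contradicts the choice of $z$.

Hence $G$ is acyclic. If $i_k=i_l$ or $j_k=j_l$ for some $k\ne l$, then $G$ would
contain both $k\to l$ and $l\to k$. So all tails and heads are distinct. After
renumbering, every arc goes from a larger index to a smaller one, and (B4)
gives $z\in B$.
\end{pf}

\begin{corollary}\label{cor:opt}
A point $x\in B\cap\dom f$ maximizes a totally w-concave function $f$ on an
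M-convex set $B$ if and only if it maximizes $f$ on $x+T_B(x)$.
\end{corollary}

\subsection{The convolution theorem}

For an M-convex set $B$ define
\[
(f\conv B)(w)=\max\{f(w-b)\mid b\in B\}\qquad(w\in\A).
\]
We first treat two points at distance two.

\begin{lemma}\label{lem:local}
Let $f$ be totally w-concave, $B$ be M-convex, and
$g(w)=\max\{f(x)\mid x\in w+B\}$. Let $\|c\|=2$ and $-\infty<g(0)\le g(c)$. Then
$c$ has a half $d$ such that $g(d)>g(0)$ or $g(0)=g(c)=g(d)=g(c-d)$.
\end{lemma}
\begin{pf}
Choose $x\in B$ and $y\in c+B$ with $f(x)=g(0)$ and $f(y)=g(c)$ so that $\|y-x\|$
is minimum. Put $T=T_B(x)$.
\smallskip

\noindent
{\bf Claim 1}: {\it Let $d$ be a half of $c$, and let $z\in[x,y]\cap(x+d+T)$
satisfy $f(z)\ge f(x)$. Then $g(d)\ge f(x)$, with strict inequality if
$f(z)>f(x)$.}

If $z=x$, then $-d\in T$. So $x-d\in B$ and $g(d)\ge f(x)$. Otherwise consider
the M-convex set $B'=B+\{0,d\}$, for which $z\in x+T_{B'}(x)$.
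Theorem~\ref{th:key} gives $v\in B'\cap[x,z]$ with $v\ne x$ and $f(v)\ge f(x)$,
strictly if $f(z)>f(x)$. If $v\in B$, then $f(v)=g(0)$ and $\|y-v\|<\|y-x\|$,
contrary to the choice of $x$ and $y$. Hence $v\in d+B$, and the claim follows.
\smallskip

\noindent
{\bf Claim 2}: {\it There are a half $d$ of $c$ and points
$z\in[x,y]\cap(x+d+T)$ and $z'\in[x,y]\cap(x+c-d+T)$ such that $f(z)>f(x)$ or
$f(x)=f(y)=f(z)=f(z')$.}

Write $c=\ex{i_1}{j_1}+\ex{i_2}{j_2}$ and $c_{ab}=\ex{i_a}{j_b}$. For
$a\in\{1,2\}$ put $a'=3-a$. Consider representations
\begin{equation}\label{eq:rep}
y-x=\ex{p_1}{q_1}+\ex{p_2}{q_2}+d_3+\cdots+d_r\qquad(r\ge2)
\end{equation}
in which $d_3,\dots,d_r$ are feasible at $x$ and
$\ex{p_a}{i_a},\ex{j_a}{q_a}\in T$ for $a=1,2$. Since $y-c\in B$, there is one
with $p_a=i_a$ and $q_a=j_a$. Take one with $r$ minimum.

No $d_k$ has head $p_a$, since we could delete $d_k$ and replace $p_a$ by its
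tail. Likewise no $d_k$ has tail $q_b$. By (B3), no head of one $d_k$ is the tail
of another. Note also that
\begin{equation}\label{eq:type}
\ex{p_a}{q_b}=\ex{p_a}{i_a}+c_{ab}+\ex{j_b}{q_b}\in c_{ab}+T\qquad(a,b\in\{1,2\}).
\end{equation}

If $p_a=q_b$ for some $a,b$, then (\ref{eq:rep}) and (\ref{eq:type}) give
$0\in c_{ab}+T$ and $y-x\in c_{a'b'}+T$. Since $f(y)\ge f(x)$, we can take
$d=c_{a'b'}$, $z=y$, and $z'=x$. Otherwise (\ref{eq:rep}) is a pairing of $(x,y)$.
By (\ref{eq:type}), its crossovers of type $\ex{p_a}{q_b}$ lie in $x+c_{ab}+T$,
and those of the complementary type lie in $x+c_{a'b'}+T$. The claim now follows
from Definition~\ref{def:t}.
\smallskip

If $f(z)>f(x)$ in Claim~2, then Claim~1 gives $g(d)>g(0)$. In the other case
$g(0)=g(c)$, and Claim~1 gives $g(d)\ge g(0)$ and $g(c-d)\ge g(0)$. Either both are
equalities, or one of the halves $d$ and $c-d$ gives a strict inequality.
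\end{pf}

\begin{theorem}\label{th:conv}
The following statements about a function $f$ on $\A$ are equivalent.
\begin{itemize}
\item[{\rm (a)}] $f$ is totally w-concave.
\item[{\rm (b)}] For every M-convex set $B$, the function $f\conv B$ satisfies
the condition of Definition~\ref{def:t} for all pairs at distance two.
\item[{\rm (c)}] For every M-convex set $B$, the function $f\conv B$ is totally
w-concave.
\end{itemize}
\end{theorem}
\begin{pf}
To get (b) from (a) at a pair $(w,w+c)$, apply Lemma~\ref{lem:local} to the
M-convex set $w-B$. To get (a) from (c), take $B=\{0\}$.

Suppose that (b) holds. Let $g=f\conv B$, let $w,w'\in\dom g$ with
$g(w)\le g(w')$, and let $d_1,\dots,d_r$ be a pairing of $(w,w')$ with $r\ge2$. The
set $K=\sum_{k\ge3}\{0,d_k\}$ is M-convex. Put $g'=f\conv(B-K)$, so that
$g'(v)=\max\{g(v+\kappa)\mid\kappa\in K\}$. Then
\[
g'(w)\ge g(w),\qquad g'(w+c)\ge g(w')\ge g(w),
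\]
and $g'(w+d)$ is the largest value of $g$ on the crossovers of type $d$. Apply
(b) to $g'$ and the points $w$ and $w+c$, in the appropriate order. We obtain a
half $d$ such that either $g'(w+d)>\min\{g'(w),g'(w+c)\}$, or $g'$ has a common
value $\beta$ at $w$, $w+c$, $w+d$, and $w+c-d$. In the first case (i) holds for
$g$. In the second case (i) holds if $\beta>g(w)$, and (ii) holds if
$\beta=g(w)$.
\end{pf}

Thus the totally w-concave functions form the largest class that satisfies
(SSQM${}_w$) at distance two and is closed under convolution with M-convex sets.

\begin{remark}{\rm
Definition~\ref{def:t} only tests convolution with sums of segments. This would
suffice directly if any two points of $B$ were opposite vertices of a sum of
exchange segments contained in $B$. For matroids that property is strong base
orderability, which already fails for the cycle matroid of $K_4$.
Theorem~\ref{th:key} is what removes this restriction.
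\pend}
\end{remark}

\subsection{Lexicographic composition}

\begin{theorem}\label{th:lex}
If $u_1:2^E\to\mathbb{R}$ is ordinally w-concave and $u_2:2^E\to\mathbb{R}$ is
totally w-concave, then $u_1\diamond u_2$ is ordinally w-concave.
\end{theorem}
\begin{pf}
We verify {\bf (M)} and {\bf (N)} for $\hat u=u_1\diamond u_2$ on an interval
$Q=\{X\mid P\subseteq X\subseteq R\}$. Let $B$ be the set of maximizers of $u_1$
on $2^R$ and $\alpha$ be their value. By {\bf (M)} for $u_1$, the set $B$ is
M-convex. Hence $g=u_2\conv B$ is totally w-concave by Theorem~\ref{th:conv}.
A set $X\in Q$ lies in $\dom g$ exactly when it contains a member of $B$, and
then $\hat u(X)=(\alpha,g(X))$. In particular $R\in\dom g$.

Let $X\in Q\setminus\dom g$, and let $Z$ maximize $u_1$ on $2^X$. Then
$Z\notin B$, so {\bf (N)} for $u_1$ gives $Z-i+j\subseteq R$ with
$u_1(Z-i+j)>u_1(Z)$. Necessarily $j\in R\setminus X$, and hence
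$\hat u(X+j)>\hat u(X)$.

Thus $\hat u$ and $g$ have the same maximizers on $Q$, and every point of
$Q\setminus\dom g$ can be improved by one exchange. The remaining parts of
{\bf (M)} and {\bf (N)} follow from Lemma~\ref{lem:MN} applied to $g$.
\end{pf}

The theorem can be iterated. If $u_1$ is ordinally w-concave and
$u_2,\dots,u_m$ are totally w-concave, then
$(\cdots(u_1\diamond u_2)\diamond\cdots)\diamond u_m$ is ordinally w-concave.
This function is the value of a serial dictatorship of $m$ agents, all of whom
may have ties.

For the converse we use two standard modifications of a utility function. Let
$F$ be a finite set of {\it null goods} disjoint from $E$, and let $k\ge0$ be an
integer {\it quota}. With $M=1+\max u-\min u$ define
\[
u_{F,k}(S)=u(S\cap E)-M\,\bigl||S|-k\bigr|\qquad(S\subseteq E\cup F).
\]
This agent wants exactly $k$ goods and may fill places with null goods.

\begin{theorem}\label{th:char}
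The following statements about $u:2^E\to\mathbb{R}$ are equivalent.
\begin{itemize}
\item[{\rm (a)}] $u$ is totally w-concave.
\item[{\rm (b)}] $u_1\diamond u_{F,k}$ is ordinally w-concave for all $F$ and $k$
and every ordinally w-concave $u_1:2^{E\cup F}\to\mathbb{R}$.
\item[{\rm (c)}] $u_1\diamond u_{F,k}$ is ordinally w-concave for all $F$ and $k$
and every \Mn-concave $u_1:2^{E\cup F}\to\mathbb{R}$.
\end{itemize}
\end{theorem}
\begin{pf}
(a) $\Rightarrow$ (b): By Theorem~\ref{th:lex} it suffices to show that
$v=u_{F,k}$ is totally w-concave. Extending $u$ to $\mathbb{Z}^{E\cup F}$ by
$-\infty$ does not affect Definition~\ref{def:t}. Hence the function
$\tilde u=u\conv 2^F$, which is $S\mapsto u(S\cap E)$, is totally w-concave by
Theorem~\ref{th:conv}. Take a pairing of $(X,Y)$ with $r\ge2$ and $v(X)\le v(Y)$.

If $|X|=|Y|$, all crossovers have size $|X|$, and the condition for $v$ is the
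one for $\tilde u$. Let $|X|\ne|Y|$. By the choice of $M$, the size $|Y|$ is at
least as close to $k$ as $|X|$ is. So every set whose size is one step from $|X|$
toward $|Y|$ is better than $X$. Some $d_m$ involves $\emptyset$, and we take the
least such $m$. The crossover $X+d_m$ (if $m\le2$) or $X+d_1+d_m$ (if $m\ge3$) has
this size, so (i) holds.
\smallskip

(b) $\Rightarrow$ (c): Every \Mn-concave function is ordinally w-concave.
\smallskip

(c) $\Rightarrow$ (a): Take a pairing of $(X,Y)$ with $r\ge2$ and $u(X)\le u(Y)$.
Replace each occurrence of $\emptyset$ in it by a new null good, and let $F$ be the
set of these goods. Add the new tails to $X$ and the new heads to $Y$. We get
sets $\tilde X,\tilde Y$ of a common size $k$ with
$\tilde X\setminus\tilde Y=\{i_1,\dots,i_r\}$ and
$\tilde Y\setminus\tilde X=\{j_1,\dots,j_r\}$. The crossovers of $(X,Y)$ are the
intersections with $E$ of the crossovers of $(\tilde X,\tilde Y)$ of the
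corresponding types. Put $P=\bigcup_{m\ge3}\{i_m,j_m\}$ and
\[
u_1(Z)=-|Z\setminus P|-\sum_{m\ge3}\bigl||Z\cap\{i_m,j_m\}|-1\bigr|.
\]
This function is laminar concave and hence \Mn-concave
\cite[Note~6.11]{Murota2003}. From any $S\supseteq P$ the first agent takes one
good of each pair in $P$ and nothing else. So
$(u_1\diamond u_{F,k})(S)=(0,h(S))$, where $h(S)$ is the largest value of $u_{F,k}$
on the sets consisting of $S\setminus P$ and one good of each pair.

Let $W=\tilde X\cup P$ and $W'=\tilde Y\cup P$, so that
$W\setminus W'=\{i_1,i_2\}$ and $W'\setminus W=\{j_1,j_2\}$. We have
$h(W)\ge u(X)$ and $h(W')\ge u(Y)$, while $h(S)<\min u$ if $|S|\ne|W|$.
Apply Definition~\ref{def:w} to $W$ and $W'$. A pure addition or deletion lowers
both values, so the exchange obtained is a half $d=\ex{i_a}{j_b}$. The numbers
$h(W+d)$ and $h(W'-d)$ are the largest values of $u$ on the crossovers of the two
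corresponding complementary types. If one of them exceeds $u(X)$, then (i)
holds. Otherwise neither value has increased, so both are unchanged. Then
$h(W+d)=h(W)=u(X)$ and $h(W'-d)=h(W')=u(Y)=u(X)$, and (ii) holds.
\end{pf}

\begin{remark}{\rm
Quotas cannot be omitted from Theorem~\ref{th:char}. If $u$ is strictly
increasing, then $u_1\diamond u$ is strictly increasing, and hence ordinally
w-concave, for every $u_1$. By Remark~\ref{rem:incomp}, such a $u$ need not be
totally w-concave.
\pend}
\end{remark}

\section{Duality}\label{sec:4}

\subsection{A min-max theorem}

Let $L=(e_1,\dots,e_n)$ be a linear ordering of $V$ and $L_k=\{e_1,\dots,e_k\}$.
The cone $T_L$ generated by the exchanges $\ex{e_k}{e_l}$ with $k<l$ consists of
the points $t\in\A$ with $t(L_k)\le0$ for all $k$. For an M-convex set $B$ put
\[
B^L=\{x\in\A\mid x(L_k)\le\varphi_B(L_k)\ \ (k=1,\dots,n)\}.
\]
This relaxation of $B$ keeps only one chain of inequalities. By (B2) we have
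$B^L=B+T_L$.

Call a cone $T$ {\it total} if it contains $d$ or $-d$ for every exchange $d$.
Then ``$i\succeq j$ if $\ex{i}{j}\in T$'' defines a weak order on $V$, and
$T\supseteq T_L$ for every linear ordering $L$ that lists $V$ from highest to
lowest. The next lemma follows the pattern of the Hahn--Banach extension
argument, with Theorem~\ref{th:conv} supplying the extension step.

\begin{lemma}\label{lem:ext}
Let $f$ be totally w-concave, $B$ be M-convex, and
$\alpha\in\mathbb{R}\cup\{-\infty\}$. Every cone $T$ such that $f\le\alpha$ on $B+T$
is contained in a total cone with the same property.
\end{lemma}
\begin{pf}
There are finitely many cones, so we may assume that $T$ is maximal with this
property. Suppose that $d\notin T$ and $-d\notin T$. By maximality there are
$t_1,t_2\in T$ and positive integers $m_1,m_2$ such that $f$ exceeds $\alpha$
somewhere on $B+t_1+m_1d$ and somewhere on $B+t_2-m_2d$. Write $t_1$ and $t_2$ as
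sums of exchanges in $T$, and let $K$ be the sum of the segments $\{0,d'\}$ over
all the terms $d'$. Then $K$ is M-convex and $t_1,t_2\in K\subseteq T$.

By Theorem~\ref{th:conv}, the function $g(w)=\max\{f(x)\mid x\in w+B+K\}$ is
totally w-concave. We have $g(m_1d)>\alpha$, $g(-m_2d)>\alpha$, and
$g(0)\le\alpha$. Choose integers $m<0<m'$ nearest to zero with $g(md)>\alpha$ and
$g(m'd)>\alpha$. Every crossover of $(md,m'd)$ is a multiple $m''d$ with
$m<m''<m'$, and so has value at most $\alpha$. This contradicts
Lemma~\ref{lem:q}.
\end{pf}

\begin{theorem}\label{th:minmax}
For every totally w-concave function $f$ and every M-convex set $B$,
\begin{equation}\label{eq:minmax}
\max_{x\in B}f(x)=\min_L\,\max_{x\in B^L}f(x),
\end{equation}
where $L$ ranges over the linear orderings of $V$ and both sides may be
$-\infty$.
\end{theorem}
\begin{pf}
The inequality $\le$ holds because $B\subseteq B^L$. Apply Lemma~\ref{lem:ext} with
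$T=\{0\}$ and $\alpha$ equal to the left-hand side. The resulting total cone
contains some $T_L$, and $f\le\alpha$ on $B+T_L=B^L$.
\end{pf}

The corresponding optimality condition is a separation theorem.

\begin{theorem}\label{th:sep}
Let $f$ be totally w-concave, $B$ be M-convex, and $x\in B\cap\dom f$. Then $x$
maximizes $f$ on $B$ if and only if there is a total cone $T$ such that
$B\subseteq x+T$ and $x$ maximizes $f$ on $x+T$.
\end{theorem}
\begin{pf}
The if part is clear. If $x$ is a maximizer, then $f\le f(x)$ on $x+T_B(x)$ by
Corollary~\ref{cor:opt}. Apply Lemma~\ref{lem:ext} to the M-convex set $\{x\}$ and
the cone $T_B(x)$.
\end{pf}

\begin{remark}{\rm
The weak order of $T$ acts as an ordinal price system. A producer with
technology $B$ earns the most at $x$ under every price vector that is
nondecreasing in this order. A consumer holding $x$ cannot gain by any sequence
of trades of one good for another that is ranked no higher. Orderings have been
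used in place of prices by Richter and Rubinstein~\cite{RR}, in a different
model. Formula (\ref{eq:minmax}) has the shape of surrogate duality in
quasiconvex programming~\cite{GP}, with a chain of inequalities in place of one
aggregated inequality.
\pend}
\end{remark}

\begin{theorem}\label{th:converse}
Let $f$ be a function on $\A$ that is one-to-one on $\dom f$. Then
{\rm (\ref{eq:minmax})} holds for every M-convex set $B$ if and only if $f$ is
totally w-concave.
\end{theorem}
\begin{pf}
Only the necessity remains to be shown. Take a pairing of $(x,y)$ with $r\ge2$
and $-\infty<f(x)<f(y)$. Its crossovers form the M-convex set
\[
B=x+d_1+\{0,\ex{j_1}{j_2}\}+\{0,\ex{i_2}{i_1}\}+\sum_{k\ge3}\{0,d_k\},
\]
which contains $x+d_1$ and $y-d_1$. Each $T_L$ contains $-d_1$ or $d_1$, so each
$B^L$ contains $x$ or $y$. By (\ref{eq:minmax}), some crossover $z$ satisfies
$f(z)\ge f(x)$. Since $z\ne x$, the inequality is strict.
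\end{pf}

\subsection{Two matroids}\label{sec:two}

Consider the following {\it parallelogram condition} on $u:2^E\to\mathbb{R}$.
\begin{itemize}
\item[{\bf (P)}] If $Z\cap Z'=X\cap Y$, $Z\cup Z'=X\cup Y$, and $u(X)\le u(Y)$, then
$\max\{u(Z),u(Z')\}>u(X)$ or all four values are equal.
\end{itemize}
For one-to-one $u$, this says that every upper level set is 2-asummable in the
sense of threshold logic (see \cite{TZ}). Condition {\bf (P)} holds if $u$ is
{\it separable}, meaning that the comparison of $X$ and $Y$ depends only on the
pair $(X\setminus Y,\,Y\setminus X)$. Indeed, $u(Z)-u(X)$ and $u(Y)-u(Z')$ then have
the same sign. Separable preferences need not have an additive
representation~\cite{KPS}.

For additive $u$, the next formula follows from Frank's weight-splitting
theorem~\cite{Frank}. It shows that the relaxation to two chains needs no weights.

\begin{corollary}\label{cor:two}
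If $u$ satisfies {\bf (P)}, then for all M-convex sets $B_1$ and $B_2$,
\[
\max_{X\in B_1\cap B_2}u(X)=\min_{L,L'}\ \max_{X\in B_1^L\cap B_2^{L'}}u(X).
\]
\end{corollary}
\begin{pf}
Let $E'$ be a copy of $E$. Define $f$ on $\mathbb{Z}^E\times\mathbb{Z}^{E'}$ by
$f(x,-x)=u(x)$, and by $-\infty$ elsewhere. Take a pairing with $r\ge2$ of the points
corresponding to $X$ and $Y$, where $u(X)\le u(Y)$. It does not involve
$\emptyset$. For each $e\in X\Delta Y$, one of $e$ and its copy occurs once as a
tail, and the other once as a head. Drawn as arcs between the underlying goods,
the exchanges therefore form disjoint cycles covering $X\Delta Y$.

Delete the arcs $d_1$ and $d_2$. Let $N$ be the node set of the maximal remaining path
that starts at the head of $d_1$. This path ends at the tail of $d_a$ for some
$a\in\{1,2\}$. Then $Z=X\Delta N$ corresponds to a crossover of type
$\ex{i_a}{j_1}$, and $Z'=Y\Delta N$ to one of the complementary type. By {\bf (P)},
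the function $f$ is totally w-concave.

Apply Theorem~\ref{th:minmax} to $f$ and $B=B_1\times(-B_2)$, which is M-convex by
(B1). Let $\hat L$ be an optimal ordering of $E\cup E'\cup\{\emptyset\}$. Let $L$ be its
restriction to $E\cup\{\emptyset\}$, and let $L'$ be the reverse of its restriction to
$E'\cup\{\emptyset\}$. Then $B+T_{\hat L}\supseteq B_1^L\times(-B_2^{L'})$, which gives
the inequality $\ge$. The reverse inequality is clear.
\end{pf}

\section{Discussions}\label{sec:5}

\subsection{Duality without an efficient algorithm}

For \Mn-concave functions, duality comes with polynomial algorithms. This is
not so for the whole of our class.

\begin{proposition}
Maximizing a function over the bases of a partition matroid on $2n$ goods takes
$\Omega(2^n)$ function evaluations, even if the function is both ordinally
concave and totally w-concave, and even for randomized algorithms with success
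probability $2/3$.
\end{proposition}
\begin{pf}
Let $E=\{a_1,b_1,\dots,a_n,b_n\}$, $p(a_k)=p(b_k)=k$, and $p(\emptyset)=0$. Let the
bases be the sets containing exactly one good of each pair $\{a_k,b_k\}$. Put
$u(X)=\sum_{e\in X}p(e)$, and add $\frac12$ at one hidden base. Then $u$ is strictly
increasing, and it is totally w-concave by Proposition~\ref{prop:resp}. The hidden
base is the unique best one among $2^n$ bases, and the value of $u$ at any other
set does not depend on it.
\end{pf}

\subsection{Separable preferences}

On the other hand, an additive representation is not needed for efficiency.
Cohen-Addad et al.~\cite[Theorem~E.4]{CA} showed that for additive weights the
augmenting path algorithm for weighted matroid intersection can be run with
${\rm O}(|E|^4)$ comparisons. The same algorithm is correct for all separable
preferences, if the sets compared need not be common independent sets. The proof is
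given in Appendix~\ref{app}.

\begin{theorem}\label{th:alg}
Let $u:2^E\to\mathbb{R}$ be separable. Given two matroids on $E$ by independence
oracles, a $u$-best common independent set of each possible size can be found
in polynomial time with ${\rm O}(|E|^4)$ comparisons of values of $u$.
\end{theorem}

\section{Concluding Remarks}\label{sec:6}

Total ordinal weak-concavity has turned out to be the exact condition for three
different properties:
\begin{enumerate}
\item the ordinal exchange property survives convolution with all \Mn-convex sets;
\item under all quotas and null goods, lexicographic composition as a second
factor preserves ordinal weak-concavity;
\item in the absence of ties, constrained maxima obey the min-max formula over
rankings.
\end{enumerate}
Two algorithmic questions remain open. We do not know whether a totally
w-concave function can be maximized over $2^E$, without constraints, by
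polynomially many evaluations. Nor do we know whether Theorem~\ref{th:alg}
extends from separable functions to all functions satisfying {\bf (P)}.

\appendix
\section{Appendix}

\subsection{A proof of Theorem~\ref{th:alg}}\label{app}

Breaking ties by the binary weights $1,2,4,\dots$ keeps the preference separable,
so we assume that it is strict. Given the best common independent set $X$ of
size $k$, we find the best one of size $k+1$.

Add a new good $t$, which is a coloop of both matroids and is ignored by $u$, and
put $X^+=X+t$. Define a digraph on $E+t$ as follows. For $x\in X^+$ and
$y\notin X^+$, there is an arc $(x,y)$ if $X^+-x+y$ is independent in the first
matroid, and an arc $(y,x)$ if it is independent in the second. We use two
standard facts \cite[Section~39.9]{Schrijver}. If $Y$ is a common independent set
of size $k+1$, then the arcs of each kind contain a perfect matching on
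$X^+\Delta Y$, so this set is a disjoint union of directed cycles. If the arcs of
each kind contain a unique perfect matching on a set $N$, then $X^+\Delta N$ is a
common independent set.

Write $N\succ N'$ if $X^+\Delta N$ is preferred to $X^+\Delta N'$. This order is
again separable. We compare simple paths and cycles through their node sets.
\smallskip

\noindent
{\bf Claim}: {\it Let $C=(v_1,\dots,v_m)$ be a cycle. Suppose that every cycle on a
proper subset of its nodes is $\prec C$ if it contains $v_1$, and $\prec\emptyset$ if
it does not. Then $X^+\Delta C$ is a common independent set.}

Put $N_s=\{v_1,\dots,v_s\}$ and $v_{m+1}=v_1$. Consider an arc from $v_s$ to
$v_{s'+1}$, where $1\le s,s'\le m$ and $s'\ne s$. If $s'>s$, it closes a cycle on
$C\setminus(N_{s'}\setminus N_s)$, which is $\prec C$. If $s'<s$, it closes a cycle on
$N_s\setminus N_{s'}$, which is $\prec\emptyset$. In both cases separability gives
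$N_{s'}\succ N_s$. A second perfect matching of either kind would define a
nontrivial permutation $s\mapsto s'$, and $N_s$ would increase strictly around one of
its cycles. Hence both matchings are unique, and the claim follows.
\smallskip

Every cycle avoiding $t$ is $\prec\emptyset$. Otherwise a counterexample $C$ with
minimal node set would satisfy the hypothesis of the claim, and $X\Delta C$ would be
a better common independent set of size $k$.

If no cycle passes through $t$, there is no common independent set of size $k+1$ in
$E$. Otherwise let $C$ be the best cycle through $t$. By the claim with $v_1=t$, the
set $X^+\Delta C\subseteq E$ is a common independent set of size $k+1$. For any other
such set $Y$, the set $X^+\Delta Y$ consists of one cycle through $t$ and cycles that
are $\prec\emptyset$. Hence $X^+\Delta Y\preceq C$, and $X^+\Delta C$ is optimal.

It remains to find $C$. Let $N(w)$ be the best node set of a path from $t$ to $w$.
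Suppose that a best path to $w\ne t$ ends with the arc $(v,w)$, and put $N=N(w)-w$. We
show that $N=N(v)$. Otherwise $N(v)\succ N$. If $w\notin N(v)$, then $N(v)+w$ is a
better path to $w$. If $w\in N(v)$, let $R$ be the part before $w$ of a path to $v$ with
node set $N(v)$. The rest of that path forms, with $(v,w)$, a cycle avoiding $t$. So
$R\succ N(v)\succ N$, and $R+w$ is a better path to $w$. Both cases are contradictory.

Consequently the Bellman--Ford method, storing one path per node and extending
paths only to new nodes, finds all $N(w)$ in $|E|$ rounds of ${\rm O}(|E|^2)$
comparisons. The cycle $C$ is the best $N(w)$ over the arcs $(w,t)$. There are at most
$|E|$ augmentations, starting from $X=\emptyset$.
\pend

\begin{thebibliography}{99}

\bibitem{BJKT} E.~Baldwin, R.~Jagadeesan, P.~Klemperer, and A.~Teytelboym:
The equilibrium existence duality. {\it Journal of Political Economy} {\bf 131}
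(2023) 1440--1476.

\bibitem{CA} V.~Cohen-Addad, T.~d'Orsi, A.~Gupta, G.~Guruganesh, E.~Lee,
R.~Paes~Leme, D.~Panigrahi, M.~R.~Pittu, J.~Schneider, and D.~P.~Woodruff:
Combinatorial optimization using comparison oracles. arXiv:2511.15142 (2025).

\bibitem{FS} R.~Farooq and A.~Shioura: A note on the equivalence between
substitutability and \Mn-convexity. {\it Pacific Journal of Optimization}
{\bf 1} (2005) 243--252.

\bibitem{Frank} A.~Frank: A weighted matroid intersection algorithm.
{\it Journal of Algorithms} {\bf 2} (1981) 328--336.

\bibitem{Fuji2005} S.~Fujishige: {\it Submodular Functions and Optimization}
(Second Edition, Elsevier, 2005).

\bibitem{FKY} S.~Fujishige, F.~Kojima, and K.~Yokote: A note on ordinally concave
functions. arXiv:2406.19697, version of November 11, 2024.

\bibitem{GP} H.~J.~Greenberg and W.~P.~Pierskalla: Surrogate mathematical
programming. {\it Operations Research} {\bf 18} (1970) 924--939.

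\bibitem{HKYY} I.~E.~Hafalir, F.~Kojima, M.~B.~Yenmez, and K.~Yokote: Design on
matroids: Diversity vs.~meritocracy. arXiv:2301.00237 (2022).

\bibitem{KPS} C.~H.~Kraft, J.~W.~Pratt, and A.~Seidenberg: Intuitive probability on
finite sets. {\it Annals of Mathematical Statistics} {\bf 30} (1959) 408--419.

\bibitem{Murota1996} K.~Murota: Valuated matroid intersection I: Optimality
criteria. {\it SIAM Journal on Discrete Mathematics} {\bf 9} (1996) 545--561.

\bibitem{Murota2003} K.~Murota: {\it Discrete Convex Analysis} (SIAM, 2003).

\bibitem{MS2003} K.~Murota and A.~Shioura: Quasi M-convex and L-convex functions:
quasi-convexity in discrete optimization. {\it Discrete Applied Mathematics}
{\bf 131} (2003) 467--494.

\bibitem{MS2024} K.~Murota and A.~Shioura: Note on minimization of quasi
\Mn-convex functions. {\it Japan Journal of Industrial and Applied Mathematics}
{\bf 41} (2024) 857--880.

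\bibitem{RR} M.~Richter and A.~Rubinstein: Back to fundamentals: Equilibrium in
abstract economies. {\it American Economic Review} {\bf 105} (2015) 2570--2594.

\bibitem{Schrijver} A.~Schrijver: {\it Combinatorial Optimization: Polyhedra and
Efficiency} (Springer, 2003).

\bibitem{TZ} A.~D.~Taylor and W.~S.~Zwicker: {\it Simple Games} (Princeton
University Press, 1999).

\bibitem{YHKY} K.~Yokote, I.~E.~Hafalir, F.~Kojima, and M.~B.~Yenmez: Rationalizing
path-independent choice rules. arXiv:2303.00892v2 (2024).

\end{thebibliography}
\end{document}
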